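# A Short Proof of the Index Theorem for Abnormal Extremals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrachev and Sarychev expressed the Morse index of a corank 1 abnormal extremal of a Lagrange problem with free final time, under the Strong Legendre Condition, as a sum of Maslov indices of triples along the Jacobi curve. We prove this theorem by adjoining the Lagrange multiplier to the second variation and completing a square. No index theorem is quoted. Under the same hypotheses we obtain their nullity formula, with a correction in one exceptional case. We also give a direct proof of their theorem that an abnormal extremal with positive definite second variation is isolated.

**Key words:** abnormal extremal, second variation, Morse index, Jacobi curve, rigidity

**AMS Subject Classifications:** 49K15, 53D12

## 1 Introduction

An extremal of a constrained variational problem is *abnormal* if the Lagrange multiplier of the cost vanishes. Its second variation then depends on the constraints alone. Agrachev and Sarychev [6] showed that this quadratic form still governs optimality: when it is positive definite, the extremal has no nearby competitors at all. Their paper culminates in the Index Theorem [6, Theorem 5.3]. For a corank 1 abnormal extremal on an $n$-dimensional manifold, under the Strong Legendre Condition, it gives the index of the second variation $Q$ as

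$$\operatorname{ind}Q=\sum_i\operatorname{ind}_\Pi(\Lambda_{t_i},\Lambda_{t_{i+1}})-(n-1).\tag{1.1}$$

Here $\Lambda_t$ is the Jacobi curve, a curve of Lagrangian planes which starts at a plane $\Pi$ and ends with a jump caused by the free final time. It is cut into simple arcs, and the last term of the sum returns to $\Pi$.

The proof in [6] takes the corresponding formula for fixed final time from Agrachev's theory of quadratic mappings [1]. It then computes three correction terms which compare the index of a form with that of a restriction. Later accounts [2, 4] use $\mathcal L$-derivatives, which are limits over finite-dimensional spaces of variations, together with the calculus of the Maslov index; see also [3, 5, 7]. That theory also covers degenerate Legendre conditions, which neither [6] nor this paper treats. For fixed time there is another approach through focal points and oscillation theory; see [13].

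Our proof of (1.1) has three steps.

1. The free final time is replaced by a prolongation of the Jacobi equation to $t=\infty$. The jump becomes an ordinary arc, and no correction terms arise.
2. The constraint is removed by making the multiplier a variable. On a simple arc, completing a square splits the resulting form into a form of constant index and the finite-dimensional form $S_t$ which represents $\Lambda_t$ in a chart.
3. The same operation in finite dimensions shows that the term of (1.1) belonging to a simple arc is the increment of $\operatorname{ind}S_t+\frac12\dim\ker S_t$. The sum therefore telescopes.

The whole argument is Lemmas 2.1, 2.2, 5.1 and 5.2 and the few lines that combine them. Beyond linear algebra and linear differential equations, it uses only the continuity of the eigenvalues of compact selfadjoint operators. It needs no homotopy or cocycle property of the Maslov index and no approximation scheme. Conjugate points are never examined, so they may fill intervals. The fixed-time formula is a by-product.

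The ingredients have a history. Lemma 2.1 is the classical inertia formula for a bordered matrix [9], and counting inertia by completing a square is Haynsworth's method [11]. Lemma 2.2 is, in another normalization, a case of a known chart formula for the triple index, which is proved by a congruence in [8, Theorem 1.4]. The use of an auxiliary Lagrangian plane in index theory is familiar from Duistermaat [10]. That a Maslov index is the increment of the index of a generating quadratic form is an idea of Viterbo [16] (see also [15]), and the description of the Jacobi curve through Lagrange multipliers is the viewpoint of [2]. Our contribution is the short route from these ideas to (1.1), including the treatment of the free time.

Two points about the statements in [6] need care, and an example at the end of Section 5 illustrates both. First, the jump must be counted as part of the last arc when one checks that this arc is simple. Second, the nullity formula [6, Theorem 5.4] is too small by one in an exceptional case; Theorem 5.4 below corrects it.

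Sections 3 and 4 also prove the two isolation theorems [6, Theorems 3.2 and 4.3]. A reader interested only in (1.1) needs Section 2, the definitions in Section 4, and Section 5.

## 2 Preliminaries

For a quadratic form $B$ on a real vector space, we write $B(x,x')$ for its symmetric bilinear form, $\operatorname{ind}B$ for its negative index, and $\operatorname{nul}B$ for the dimension of its kernel. Put

$$\mu(B)=\operatorname{ind}B+\tfrac12\operatorname{nul}B .$$

These numbers are additive under direct sums. On a space of dimension $d$ we have $\mu(B)+\mu(-B)=d$.

**Lemma 2.1** *Let $B$ be a quadratic form on a vector space $X$, let $\dim Z=d$, and let $E:X\to Z^*$ be a linear map of rank $\rho$. Then the form $L(\nu,x)=B(x)+2\langle Ex,\nu\rangle$ on $Z\times X$ satisfies*

$$\operatorname{ind}L=\operatorname{ind}B|_{\ker E}+\rho,\qquad \operatorname{nul}L=\operatorname{nul}B|_{\ker E}+d-\rho .$$

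**Proof:** Write $X=\ker E\oplus X_1$ and $Z=Z_0\oplus Z_1$, where $Z_0$ is the annihilator of $\operatorname{Im}E$. Split $x=x_0+x_1$ and $\nu=\nu_0+\nu_1$ accordingly. The pairing $\langle Ex_1,\nu_1\rangle$ identifies $Z_1$ with $X_1^*$. So there is a linear map $C:X\to Z_1$ with $B(2x_0+x_1,\cdot)=2\langle E\,\cdot,Cx\rangle$ on $X_1$, and

$$L=B(x_0)+2\langle Ex_1,\nu_1+Cx\rangle .$$

Take $\nu_1+Cx$ as a new variable. Then $L$ is the direct sum of $B|_{\ker E}$, a nondegenerate form of signature $(\rho,\rho)$, and the zero form on $Z_0$. □

Let $(\Sigma,\sigma)$ be a symplectic space of dimension $2d$, and let $\flat$ denote the skew orthogonal complement. Fix a Lagrangian plane $\Pi=\Pi^\flat$. The next two definitions are those of [1, 6].

**Definition 2.1** For Lagrangian planes $\Lambda,\Lambda'$, let $\beta$ be the quadratic form on $((\Lambda+\Lambda')\cap\Pi)/(\Lambda\cap\Lambda'\cap\Pi)$ given by $\beta(\lambda+\lambda')=\sigma(\lambda,\lambda')$, where $\lambda\in\Lambda$, $\lambda'\in\Lambda'$. The *modified Maslov index* is $\operatorname{ind}_\Pi(\Lambda,\Lambda')=\mu(\beta)$.

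If $\Lambda'=\Pi$, then $\beta=0$, so

$$\operatorname{ind}_\Pi(\Lambda,\Pi)=\tfrac12\big(d-\dim(\Lambda\cap\Pi)\big).\tag{2.1}$$

**Definition 2.2** A continuous curve of Lagrangian planes on a compact interval is *simple* if some Lagrangian plane $\Delta$ is transversal to all its values.

The condition on $\Delta$ is open, and the Lagrangian planes transversal to $\Pi$ are dense. We shall therefore always choose $\Delta$ so that $\Sigma=\Pi\oplus\Delta$, and write $\pi$ for the projection onto $\Pi$ along $\Delta$. A Lagrangian plane $\Lambda$ transversal to $\Delta$ is the graph of a linear map $D:\Pi\to\Delta$. Its *chart form*

$$S(\nu,\nu')=\sigma(\nu,D\nu'),\qquad \nu,\nu'\in\Pi,$$

is symmetric, and $\ker S=\ker D=\Lambda\cap\Pi$.

**Lemma 2.2** *If $\Lambda,\Lambda'$ are transversal to $\Delta$ and their chart forms satisfy $S\ge S'$, then*

$$\operatorname{ind}_\Pi(\Lambda,\Lambda')=\mu(S')-\mu(S).$$

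**Proof:** On $\Pi\times\Pi$ put $B(p,p')=S'(p')-S(p)$ and $E(p,p')=S(p,\cdot)-S'(p',\cdot)$. The rank of $E$ is $d-k$, where $k=\dim(\Lambda\cap\Lambda'\cap\Pi)$, and $\ker E=\{Dp=D'p'\}$. The map

$$(p,p')\mapsto(p+Dp)-(p'+D'p')$$

sends $\ker E$ onto $(\Lambda+\Lambda')\cap\Pi$, has a kernel of dimension $\operatorname{nul}(S-S')$, and pulls $\beta$ back to $B$. Hence

$$\mu(B|_{\ker E})=\operatorname{ind}_\Pi(\Lambda,\Lambda')+\tfrac12k+\tfrac12\operatorname{nul}(S-S'),$$

and Lemma 2.1 gives $\mu(L)=\operatorname{ind}_\Pi(\Lambda,\Lambda')+d+\frac12\operatorname{nul}(S-S')$. On the other hand,

$$L=S'(p'-\nu)-S(p-\nu)+(S-S')(\nu),$$

so $\mu(L)=\mu(S')+d-\mu(S)+\frac12\operatorname{nul}(S-S')$. Compare the two values. □

## 3 Isolated Points of Equality Constraints

The abstract isolation theorem [6, Theorem 3.2] follows from the usual argument for second-order sufficiency (compare [12, 14]). We claim no novelty for this argument.

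**Lemma 3.1** *Let $B$ be a bounded quadratic form on an inner product space, and let $E$ be a linear map into a finite-dimensional space. If $B(x)\ge\alpha\|x\|^2$ on $\ker E$ with $\alpha>0$, then for some $C$ and all $x$*

$$B(x)\ge\tfrac\alpha2\|x\|^2-C|Ex|^2 .$$

**Proof:** Let $x_1$ be the component of $x$ in a fixed complement of $\ker E$. This complement is finite-dimensional, so $\|x_1\|\le C_1|Ex|$. The bounded form $\tilde B=B-\alpha\|\cdot\|^2$ is nonnegative at $x-x_1$. Therefore

$$\tilde B(x)\ge2\tilde B(x,x_1)-\tilde B(x_1)\ge-\tfrac\alpha2\|x\|^2-C|Ex|^2.\qquad\square$$

**Theorem 3.2** *Let a Banach space $X$ be continuously embedded in a Hilbert space $H$. Let $\mathcal J:X\to\mathbb R$ and $F:X\to\mathbb R^n$, with $F(\hat x)=0$, and put $\mathcal L=\lambda_0\mathcal J+\lambda^*F$, where $\lambda_0\ge0$. Suppose that, as $\|x\|_X\to0$,*

$$F(\hat x+x)=Ex+o(\|x\|_H),\qquad \mathcal L(\hat x+x)=\mathcal L(\hat x)+B(x)+o(\|x\|_H^2).$$

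*Here $E$ is linear, and $B$ is an $H$-bounded quadratic form with $B(x)\ge\alpha\|x\|_H^2$ on $\ker E$, $\alpha>0$. Then $\hat x$ is a strict local minimizer of $\mathcal J$ on $F^{-1}(0)$. If $\lambda_0=0$, it is an isolated point of $F^{-1}(0)$.*

**Proof:** If $F(\hat x+x)=0$, then $Ex=o(\|x\|_H)$. For small $\|x\|_X$, Lemma 3.1 gives

$$\lambda_0\big(\mathcal J(\hat x+x)-\mathcal J(\hat x)\big)=B(x)+o(\|x\|_H^2)\ge\tfrac\alpha4\|x\|_H^2 .$$

Both assertions follow. □

## 4 The Lagrange Problem and Its Second Variation

On an $n$-dimensional manifold consider the problem

$$\int_0^T\varphi(q,u)\,d\tau\to\min,\qquad \dot q=f(q,u),\quad q(0)=q^0,\quad q(T)=q^1,\tag{4.1}$$

with free final time and bounded measurable controls with values in $\mathbb R^r$. The field $f$ is smooth in $q$ and $C^3$ in $u$, with jointly continuous derivatives. Let $(\hat u,\hat q,T)$ be admissible. As in [6], $\hat u$ is assumed continuous at $T-0$ and is extended a little beyond $T$ by the constant $\hat u(T)$.

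Let $P_\tau$ be the local diffeomorphism which carries the state at time $\tau$ to the state at time $T$ under the control $\hat u$. A nonzero covector $\psi$ at $q^1$ defines an *abnormal extremal* if $\psi_\tau=\psi\circ DP_\tau(\hat q(\tau))$ satisfies

$$\psi_\tau f(\hat q(\tau),\hat u(\tau))=0,\qquad\psi_\tau f_u(\hat q(\tau),\hat u(\tau))=0\quad\text{a.e. on }[0,T].\tag{4.2}$$

Put $f_T=f(\cdot,\hat u(T))$ and

$$Y_\tau(\cdot,u)=(P_\tau)_*\big(f(\cdot,\hat u(\tau)+u)-f(\cdot,\hat u(\tau))\big)=Y^1_\tau u+\tfrac12Y^2_\tau(u,u)+O(|u|^3).$$

The *first variation* is the map $(\theta,u)\mapsto\theta f_T(q^1)+\int_0^TY^1_\tau(q^1)u(\tau)\,d\tau$. Let $V\subset\ker\psi$ be its image and $d=\dim V$. In the corank 1 case of [6], $d=n-1$. We shall not need this restriction.

Choose coordinates centred at $q^1$, and put

$$\Sigma=V\times V^*,\qquad\sigma\big((a,p),(a',p')\big)=p'(a)-p(a'),\qquad\Pi=\{0\}\times V^* .$$

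A vector field $X$ with $X(0)\in V$ defines the element $\underline X=(X(0),\psi DX(0)|_V)$ of $\Sigma$, and $\sigma(\underline X,\underline X')=\psi[X,X'](0)$. Thus $\Sigma$ is the symplectic space of [6, Section 5]. Set

$$\Upsilon_\tau u=\underline{Y^1_\tau u},\qquad\underline f=\underline{f_T},\qquad\gamma_\tau=\psi Y^2_\tau(0),\qquad z_u(t)=\int_0^t\Upsilon_\tau u(\tau)\,d\tau .$$

Both $\Upsilon_\tau$ and $\gamma_\tau$ are bounded and measurable in $\tau$. By the definition of $V$,

$$(\theta,u)\mapsto z_u(T)+\theta\underline f\pmod\Pi\quad\text{maps onto }\Sigma/\Pi.\tag{4.3}$$

**Definition 4.1** ([6, (5.5)–(5.6)]) The *second variation* is the form

$$Q(\theta,u)=\int_0^T\big(\gamma_\tau(u,u)+\sigma(z_u,\dot z_u)\big)d\tau+\theta\,\sigma(z_u(T),\underline f)\tag{4.4}$$

on the space of pairs $(\theta,u)\in\mathbb R\times L_2^r[0,T]$ with $z_u(T)+\theta\underline f\in\Pi$.

Using $L_\infty$ instead of $L_2$ changes neither the index nor the nullity computed below. Indeed, pairs with bounded $u$ are dense in the domain, and the kernel will be seen to consist of such pairs.

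The following theorem is not used in the proof of the Index Theorem. The endpoint need not be twice differentiable in the final time, so we prove the required expansion directly.

**Theorem 4.1 (Isolation)** *Suppose that $Q(\theta,u)\ge\alpha(\theta^2+\|u\|_{L_2}^2)$ on its domain, with $\alpha>0$. Then there is $\varepsilon>0$ with the following property. If $|T'-T|\le\varepsilon$, $\|u\|_{L_\infty[0,T']}\le\varepsilon$, and $\hat u+u$ steers $q^0$ to $q^1$ in time $T'$, then $T'=T$ and $u=0$. In particular, $(\hat u,T)$ is a weak minimizer of (4.1).*

**Proof:** First, $\gamma_T(v,v)\ge\alpha|v|^2$, by the usual Legendre argument. Otherwise $\gamma_\tau(v,v)\le\alpha'<\alpha$ for some unit vector $v$ on an interval ending at $T$. Take an orthonormal sequence $u_k$ supported there, with values in $\mathbb Rv$ and with $z_{u_k}(T)=0$. Then $z_{u_k}\to0$ in $L_2$, so $\limsup Q(0,u_k)\le\alpha'$, a contradiction.

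Now let $(T',u)$ be as in the statement, with trajectory $q(\cdot)$. Extend $u$ by zero, and put $\theta=T'-T$ and $\eta^2=\theta^2+\|u\|_{L_2}^2$. The estimates below are uniform as $\varepsilon\to0$. Write $z_u=(a,p)$ on $[0,T]$, and $\underline f=(a_f,p_f)$. The curve $\xi(\tau)=P_\tau(q(\tau))$ solves $\dot\xi=Y_\tau(\xi,u)$, $\xi(0)=0$. The endpoint condition reads $\xi(T')=P_{T'}(0)$, and we expand its two sides.

We have $\xi=O(\eta)$, and $\xi=a+O(\eta^2)$ on $[0,T]$. Since $\psi Y^1_\tau(0)=0$ there, Taylor's formula gives

$$2\psi\xi(T)=\int_0^T\big(\gamma_\tau(u,u)+2\dot p(a)\big)d\tau+o(\eta^2).$$

If $\theta\le0$, then $\xi(T')=\xi(T)$. If $\theta>0$, then on $[T,T']$ we have $\psi Y_\tau^1(0)=O(\theta)$ and $\gamma_\tau=\gamma_T+o(1)$. Hence $\dot\xi=O(\varepsilon)$ and $2\psi\dot\xi\ge\frac\alpha2|u|^2-O(\varepsilon\eta)$ there. In both cases

$$\xi(T')=a(T)+o(\eta),\qquad2\psi\xi(T')\ge2\psi\xi(T)+\tfrac\alpha2\int_T^\infty|u|^2d\tau-o(\eta^2).$$

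For the other side, $\partial_\tau P_\tau=-g_\tau$, where $g_\tau(q)=DP_\tau(q)f(q,\hat u(\tau))$ tends to $f_T$ in $C^1$ near $0$ as $\tau\to T$. Moreover $\psi g_\tau(\hat q(\tau))=0$ almost everywhere. This is (4.2) before $T$, and it persists after $T$ because the control is constant there. As $\hat q(\tau)=(\tau-T)a_f+o(\tau-T)$, we get $-\psi g_\tau(0)=(\tau-T)p_f(a_f)+o(\tau-T)$. Integration gives

$$P_{T'}(0)=-\theta a_f+o(\theta),\qquad2\psi P_{T'}(0)=\theta^2p_f(a_f)+o(\theta^2).$$

Comparing the two sides, we find that $E(\theta,u):=a(T)+\theta a_f=o(\eta)$ and

$$B(\theta,u):=\int_0^T\big(\gamma_\tau(u,u)+2\dot p(a)\big)d\tau-\theta^2p_f(a_f)\le-\tfrac\alpha2\int_T^\infty|u|^2d\tau+o(\eta^2).$$

The kernel of $E$ in $\mathbb R\times L_2^r[0,T]$ is the domain of $Q$. On it $B=Q$, because $\sigma(z_u,\dot z_u)=2\dot p(a)-\frac d{d\tau}\big(p(a)\big)$. Lemma 3.1 now yields $\frac\alpha2\eta^2\le o(\eta^2)$. So $\eta=0$ when $\varepsilon$ is small. □

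## 5 The Index and the Nullity

From now on we assume the *Strong Legendre Condition*: $\gamma_\tau(v,v)\ge c|v|^2$ a.e. on $[0,T]$, for some $c>0$. Define $K_\tau:\Sigma\to\mathbb R^r$ by $\gamma_\tau(K_\tau y,v)=\sigma(\Upsilon_\tau v,y)$. The *Jacobi equation* [6, (5.9)] is the linear Hamiltonian system

$$\dot y=\Upsilon_\tau K_\tau y.\tag{5.1}$$

The substitution $u\mapsto\gamma_\tau^{-1/2}u$ does not affect the index, the nullity or (5.1). We may therefore assume that $\gamma_\tau(v,v)=|v|^2$.

We prolong the data to the half-line by setting

$$\gamma_\tau(v,v)=|v|^2,\qquad\Upsilon_\tau v=v_1\underline f\qquad(\tau>T),$$

where $v_1$ is the first coordinate of $v$. Let $\Phi_t$ be the flow of the prolonged equation (5.1).

**Definition 5.1** The *Jacobi curve* is $\Lambda_t=\Phi_t\Pi$ for $0\le t<\infty$, completed by

$$\Lambda_\infty=\Lambda_T^f=(\Lambda_T\cap\underline f^\flat)+\mathbb R\underline f .$$

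This curve is continuous on $[0,\infty]$, and its arc over $[T,\infty]$ is simple. Indeed, after $T$ the equation is $\dot y=\sigma(\underline f,y)\underline f$. If $\underline f\in\Lambda_T$, the arc is constant. Otherwise put $N=\Lambda_T\cap\underline f^\flat$ and choose $e\in\Lambda_T$ with $\sigma(\underline f,e)=1$. Then

$$\Lambda_t=N\oplus\mathbb R\big(e+(t-T)\underline f\big)\longrightarrow\Lambda_\infty .$$

All these planes are transversal to $N'\oplus\mathbb R(e-\underline f)$, where $N'$ is a Lagrangian complement of $N$ in $\{e,\underline f\}^\flat$.

For $0\le t<\infty$ consider the following form on $\Pi\times L_2^r[0,\infty)$, which is subject to no constraint:

$$L_t(\nu,u)=\|u\|^2+\int_0^t\sigma(z_u,\dot z_u)\,d\tau+2\sigma(\nu,z_u(t)).$$

**Lemma 5.1** $\displaystyle\lim_{t\to\infty}\operatorname{ind}L_t=\operatorname{ind}Q+d$.

**Proof:** Let $t>T$ and put $\theta=\int_T^tu_1\,d\tau$, so that $z_u(t)=z_u(T)+\theta\underline f$. Let $Q_t$ be the restriction of $L_t(0,\cdot)$ to $\{z_u(t)\in\Pi\}$. By (4.3) and Lemma 2.1, $\operatorname{ind}L_t=\operatorname{ind}Q_t+d$. By (4.4),

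$$Q_t(u)=Q(\theta,u|_{[0,T]})+\int_T^\infty|u|^2d\tau ,$$

whence $\operatorname{ind}Q_t\le\operatorname{ind}Q$.

Conversely, given $(\theta,u)$ in the domain of $Q$, prolong $u$ by $(\theta/(t-T),0,\dots,0)$ on $(T,t]$ and by zero afterwards. Then $Q_t=Q+\theta^2/(t-T)$. So a finite-dimensional subspace on which $Q$ is negative definite gives one of the same dimension for $Q_t$, for all large $t$. □

**Lemma 5.2** *Suppose that $\Lambda_t$ is transversal to $\Delta$ for all $t$ in an interval $I\subset[0,\infty)$, and let $S_t$ be its chart form. Then $S_t$ is nonincreasing on $I$, and $\operatorname{ind}L_t-\operatorname{ind}S_t$ is finite and constant on $I$.*

**Proof:** *Monotonicity.* Fix $\nu\in\Pi$, and let $y_t$ be the point of $\Lambda_t$ with $\pi y_t=\nu$. Then $S_t(\nu)=\sigma(\nu,y_t)$. Both $y_t-\nu$ and $\dot y_t$ lie in $\Delta$. Writing $y_t=\Phi_tp_t$ with $p_t\in\Pi$ locally Lipschitz in $t$, we see that $\dot y_t-\Upsilon_tK_ty_t\in\Lambda_t$. Hence, almost everywhere,

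$$\dot S_t(\nu)=\sigma(y_t,\dot y_t)=\sigma(y_t,\Upsilon_tK_ty_t)=-|K_ty_t|^2\le0.\tag{5.2}$$

*A form of constant index.* For $t\in I$, the path $x_u(\tau)=z_u(\tau)-\pi z_u(t)$, $0\le\tau\le t$, starts in $\Pi$ and ends in $\Delta$. Put

$$A_t(u,v)=\langle u,v\rangle_{L_2}+\int_0^t\sigma(x_u,\Upsilon_\tau v)\,d\tau=\langle u-\mathbf 1_{[0,t]}Kx_u,\,v\rangle_{L_2} .$$

This form is symmetric, because $A_t(u,v)-A_t(v,u)=\sigma(x_u,x_v)\big|_0^t=0$. If $u$ lies in its kernel, then $u=\mathbf 1_{[0,t]}Kx_u$. So $x_u$ solves (5.1), and $x_u(t)\in\Lambda_t\cap\Delta=0$. Thus $x_u=0$ and $u=0$.

The operator of $A_t$ is the identity plus a selfadjoint integral operator. The integral kernel is a bounded function independent of $t$, cut off to $[0,t]^2$. So the integral operator is compact and norm continuous in $t$, and we have just shown that $-1$ is never one of its eigenvalues. The number of its eigenvalues below $-1$, which is $\operatorname{ind}A_t$, is therefore finite and constant on $I$.

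*Completing the square.* Given $\nu\in\Pi$, let $y$ be the solution of (5.1) with $y(t)=y_t$, so that $y(0)\in\Pi$. Put $w_\nu=\mathbf 1_{[0,t]}Ky$. Then $z_{w_\nu}=y-y(0)$ and $x_{w_\nu}=y-\nu$ on $[0,t]$. Consequently

$$A_t(w_\nu,u)=-\sigma(\nu,z_u(t)),\qquad A_t(w_\nu)=-S_t(\nu),$$

and

$$L_t\big(\nu-\tfrac12\pi z_u(t),\,u\big)=A_t(u)+2\sigma(\nu,z_u(t))=A_t(u-w_\nu)+S_t(\nu).\tag{5.3}$$

Both substitutions in (5.3) are linear and invertible. Hence $\operatorname{ind}L_t=\operatorname{ind}A_t+\operatorname{ind}S_t$. □

**Theorem 5.3 (Index Theorem)** *Let an abnormal extremal of (4.1) satisfy the Strong Legendre Condition. Let $0=t_0<t_1<\dots<t_s=\infty$ be any subdivision for which the arcs $\Lambda|_{[t_i,t_{i+1}]}$, $0\le i<s$, are simple, and put $t_{s+1}=0$. Then*

$$\operatorname{ind}Q=\sum_{i=0}^s\operatorname{ind}_\Pi(\Lambda_{t_i},\Lambda_{t_{i+1}})-d.\tag{5.4}$$

*For an extremal of corank 1, $d=n-1$.*

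**Proof:** Put

$$m(t)=\operatorname{ind}L_t+\tfrac12\dim(\Lambda_t\cap\Pi),\qquad0\le t\le\infty,$$

where $\operatorname{ind}L_\infty$ stands for the limit $\operatorname{ind}Q+d$ of Lemma 5.1. Take one of the simple arcs and a chart containing it. By Lemma 5.2, $m(t)-\mu(S_t)=\operatorname{ind}L_t-\operatorname{ind}S_t$ is constant on this arc. On the last arc this remains true at $t=\infty$: the forms $S_t$ decrease to $S_\infty$, so $\operatorname{ind}S_t=\operatorname{ind}S_\infty$ for large $t$. Lemma 2.2 now gives

$$\operatorname{ind}_\Pi(\Lambda_{t_i},\Lambda_{t_{i+1}})=m(t_{i+1})-m(t_i),\qquad0\le i<s.$$

Since $L_0\ge0$ and $\Lambda_0=\Pi$, we have $m(0)=d/2$. So these terms add up to $\operatorname{ind}Q+\frac12\big(d+\dim(\Lambda_\infty\cap\Pi)\big)$. By (2.1), the term with $i=s$ is $\frac12\big(d-\dim(\Lambda_\infty\cap\Pi)\big)$. The total is $\operatorname{ind}Q+d$. □

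**Remark 1** In [6] the Jacobi curve jumps from $\Lambda_T$ to $\Lambda_T^f$. Taking $t_{s-1}=T$ in (5.4) gives formula (5.21) of [6], in which the jump has a term of its own. A general subdivision gives formula (5.22), that is, Theorem 5.3 of [6]. Simplicity is defined only for continuous curves, so there the jump is understood to be filled by a simple arc, monotone in the same sense as the Jacobi curve, as in the proof of [6, Corollary 5.5].

Every such filling is our arc $\Lambda|_{[T,\infty]}$, up to parametrization. In a chart containing the filling, its forms decrease from $S_T$ to $S_\infty$. These differ by a form of rank at most one, so the filling runs along the segment between them. If it is not constant, it is therefore an arc of the circle of Lagrangian planes containing $N$, and monotonicity fixes its direction.

**Remark 2** Stopping the same summation at $T$ gives the fixed-time formula [6, Proposition 5.1]. By Lemma 2.1, the sum over $[0,T]$, closed by the term $\operatorname{ind}_\Pi(\Lambda_T,\Pi)$, equals $\operatorname{ind}L_T=\operatorname{ind}Q|_{\theta=0}+d-k$. Here $k$ is the dimension of $\{\nu\in\Pi:K_\tau\nu=0\text{ a.e. on }[0,T]\}$. By (5.1) and (5.2), this space is $\bigcap_{t\le T}\Lambda_t$.

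**Theorem 5.4 (Nullity Theorem)** *For an abnormal extremal of (4.1) satisfying the Strong Legendre Condition,*

$$\operatorname{nul}Q=\dim(\Lambda_T^f\cap\Pi)+\begin{cases}0,&\underline f\notin\Lambda_T,\\1,&\underline f\in\Lambda_T.\end{cases}$$

**Proof:** The bilinear form of $Q$ is

$$Q\big((\theta,u),(\theta',v)\big)=\int_0^T\big(\langle u,v\rangle+\sigma(z_u,\Upsilon_\tau v)\big)d\tau+\theta'\sigma(z_u(T),\underline f).$$

Indeed, exchanging the arguments changes this expression by $\pm\sigma(z_u(T)+\theta\underline f,\,z_v(T)+\theta'\underline f)$, which vanishes on the domain.

A pair $(\theta,u)$ of the domain lies in the kernel exactly when, for some $\nu\in\Pi$, this expression plus $\sigma(\nu,z_v(T)+\theta'\underline f)$ vanishes for all unconstrained $(\theta',v)$. By (4.3), such a $\nu$ is unique. With $y=\nu+z_u$, the condition says that $u=Ky$ and $\sigma(y(T),\underline f)=0$. So $(\theta,u)\mapsto(\theta,y(T))$ identifies $\ker Q$ with the preimage of $\Lambda_T^f\cap\Pi$ under the surjection

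$$\mathbb R\times(\Lambda_T\cap\underline f^\flat)\to\Lambda_T^f,\qquad(\theta,y)\mapsto y+\theta\underline f .$$

The kernel of this surjection is a line if $\underline f\in\Lambda_T$, and is zero otherwise. □

The additional unit is absent from [6, Theorem 5.4]. The following example shows that it can occur.

**Example.** Take $\varphi\equiv1$ and the system

$$\dot q_1=u,\qquad\dot q_2=u^2+4q_1 .$$

For $0\le b<T$ there is a corank 1 abnormal extremal with $\hat u=2(\tau-b)$, $\hat q_1=(\tau-b)^2$ and $\psi_\tau=(-4(\tau-b),1)$. The space $V$ is spanned by $(1,4(T-b))$. In this basis and its dual,

$$\gamma_\tau(u,u)=2u^2,\qquad\Upsilon_\tau u=(u,0),\qquad\underline f=(2(T-b),4).$$

Hence $\Lambda_t=\mathbb R(t,2)$ for $t\le T$, and $\Lambda_T^f=\mathbb R(T-b,2)$. Eliminating $\theta$ gives

$$Q=2\int_0^Tu^2d\tau-\frac2{T-b}\Big(\int_0^Tu\,d\tau\Big)^2 .$$

For $b=0$ we have $\underline f\in\Lambda_T$. The constant controls form the kernel of $Q$, although $\Lambda_T^f\cap\Pi=0$.

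For $b>0$ the index is 1, and (5.4) with the subdivision $0<T<\infty$ gives $\frac12+1+\frac12-1=1$. The line $\mathbb R(-1,1)$ is transversal to $\Lambda_T^f$ and to every $\Lambda_t$ with $t\le T$. If the filling of the jump were ignored in testing simplicity, a single arc would thus be allowed, and the formula would give $\frac12+\frac12-1=0$. So the convention of Remark 1 cannot be dropped.
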